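\documentclass[12pt,runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,geometry,parskip,url}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Batch Errors are Revealed by Truncated Random Counts: BERTRAND}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Many voting systems report subtotals for batches of ballot cards but cannot say how they read any particular card. Risk-limiting audits (RLAs) of such systems either count whole batches, examining on the order of $n/v$ cards for batch size $n$ and margin $v$, or sample individual cards, examining on the order of $1/v^2$. This paper determines how many cards are really needed. Cut a batch at a random card, and count only until the running tally catches up with the reported share. By a form of Bertrand's ballot theorem, the chance that it never does is exactly proportional to the overstatement of the subtotal, whatever the order of the cards. The truncated count can therefore take the place of a cast-vote record in a SHANGRLA comparison audit of any assertion. If the subtotals are right and the cards are read in random order, an audit with risk limit $\alpha$ examines asymptotically $\sqrt{\pi/2}\,\sigma\sqrt{n}\log(1/\alpha)/v$ cards, where $\sigma$ is the standard deviation of the assorter within batches. For two-candidate contests, no RLA based on the subtotals does better, even in the constant, whenever $\sqrt n/v$ is small compared with $n/v$, with $1/v^2$, and with the number of cards cast. One count can serve $J$ assertions at once at the price of a factor of order $\sqrt{\log J}$, and that factor is necessary. For batches of 400 cards, a 1\% margin, and a 5\% risk limit, the new audit examines about 3,900 cards, compared with about 60,000 for ballot polling and 120,000 for counting whole batches.
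\end{abstract}

\textbf{Keywords}: batch comparison audits, ballot theorem, martingales, optimal stopping

\section{Introduction}\label{sec:intro}

A \emph{risk-limiting audit} (RLA) examines paper ballot cards by hand until it either certifies the reported outcome or orders a full hand count. If the reported outcome is wrong, the chance of certifying it must not exceed the \emph{risk limit} $\alpha$ \cite{stark08}. Subject to that guarantee, an audit should examine as few cards as possible when the reported results are right.

\paragraph{Three kinds of audit.}
The number of cards depends on what the voting system can report. Consider a close two-candidate contest with margin $v$. If each card can be matched to a \emph{cast-vote record} (CVR), a ballot-level comparison audit needs about $2\log(1/\alpha)/v$ cards \cite{stark10}. Scanners in polling places generally cannot supply that link, in part because it would endanger anonymity. They report subtotals for batches instead. Auditors can ignore the subtotals and poll about $2\log(1/\alpha)/v^2$ cards \cite{bravo}. Or they can check about $\log(1/\alpha)/v$ subtotals, counting all $n$ cards in each selected batch \cite{stark09}.

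SHANGRLA \cite{shangrla} treats all three as tests of whether a list of nonnegative numbers has mean greater than $1/2$. The audits differ in the list they sample, and that choice accounts for the gulf between $1/v$ and $1/v^2$. This raises the question answered here: if only subtotals are available, what is the best list?

\paragraph{Earlier work with subtotals.}
ALPHA \cite{alpha} and Batchcomp \cite{karov} sharpen the statistical test for batch audits, but they count every selected batch in full. ONEAudit \cite{oneaudit} compares individual cards with the reported average for their batch. That removes the variation between batches but not the variation within them, so its sample size is still of order $1/v^2$ unless the batches are nearly unanimous.

The closest earlier result comes from complexity theory. Gur and Rothblum \cite{gur} show how to verify the approximate number of ones in a string from untrusted block totals, by subsampling blocks at several scales. In the present notation their verifier reads $\sqrt n/v$ entries, up to unspecified constants and logarithmic factors. The square-root rate is thus theirs. Their lower bound, which concerns arbitrary proofs, does not match it. Arnon, Ben-David, and Yogev \cite{arnon} give protocols with one-sided error for the same problem in several proof models; cycle-lemma arguments appear there too.

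\paragraph{Prerequisites.}
We assume that the paper trail is trustworthy and that the ballot manifest, which lists the batches and their sizes, is accurate. The subtotals are not trusted.

\paragraph{What's new here.}
Batch Errors are Revealed by Truncated RANDom counts (BERTRAND). There are three contributions.
\begin{itemize}
\item \emph{An exact reduction of batch audits to ballot-level comparison audits} (section~\ref{sec:catch}). A short count that starts at a random card exposes a wrong subtotal with probability exactly proportional to its overstatement. When the subtotals are right, the audit needs the same number of draws as a ballot-level comparison audit, and each draw costs $O(\sqrt n)$ cards on average. There are no logarithmic losses and no tuning parameters.
\item \emph{A single count for a whole set of assertions} (section~\ref{sec:sets}). It costs $O(\sqrt{n\log(J+1)})$ cards per draw for $J$ assertions. It applies to every social choice function that has SHANGRLA assertions, provided the assorter totals are reported by batch.
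\item \emph{Optimality among all RLAs} (section~\ref{sec:lower}). For a two-candidate contest, BERTRAND attains the smallest possible workload asymptotically, constant included, for every pattern of reported subtotals in a broad class. For $J$ contests it is optimal up to an absolute constant.
\end{itemize}
The combinatorial identities behind the first contribution are classical, and the device behind the second comes from the theory of Bernoulli factories; both are credited below. The main work is the lower bound, which must cover audits that move adaptively among batches and use partial counts in any way they like.

\section{Catching Up}\label{sec:catch}

An \emph{assorter} $A$ assigns a number in $[0,u]$ to each of the $N$ cards, and the corresponding \emph{assertion} says that the mean of those numbers exceeds $1/2$. For a contest between Alice and Bob, $A$ is 1 on a vote for Alice, 0 on a vote for Bob, and $1/2$ on anything else.

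Batch $g$ has $n_g$ cards. The reported results imply a mean $a_g\in[0,u]$ for the assorter in that batch. The \emph{overstatement} $\delta_g$ is $a_g$ minus the true mean, and $\sigma_g$ is the standard deviation of the true values in the batch. Put $\bar a=\sum_g n_ga_g/N$ and $v=2\bar a-1>0$. The assertion is false iff
\begin{equation}\label{eq:false}
\sum_g \frac{n_g}{N}\,\delta_g\ \ge\ v/2 .
\end{equation}
We write $x_+=\max(x,0)$.

\subsection{Bertrand's ballots}

Suppose Alice is the reported winner and a batch of $n$ valid votes is reported to be a tie. Go through the batch in random order, and stop as soon as Alice has at least as many votes as Bob. If the batch really is tied, half the time one card suffices, and the average is about $\sqrt{\pi n/8}$ cards.

If instead $e$ votes for Bob were credited to Alice, then Bob has $2e$ more votes than Alice. Bertrand's ballot theorem \cite{bertrand} says that he stays ahead throughout with probability $2e/n$. In that event the whole batch gets counted and the error comes to light. Now imagine that CVRs were available, and that we checked one of the $n/2$ cards credited to Alice. The chance of finding an error would be the same, $2e/n$. The short count does the work of the missing CVR.

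\subsection{Any assorter, any order}

A \emph{trial} consists of the following steps.
\begin{enumerate}
\item Select one of the $N$ cards uniformly at random. Let $n$ and $a$ be the size and the reported mean of its batch.
\item Draw $U$ uniformly from $[0,u]$. If $U\ge a$, the trial \emph{passes} and no card is examined.
\item Otherwise read the batch starting from the selected card, wrapping around at the end. Let $X_1,X_2,\ldots$ be the assorter values, and let
\[
D_k=ka-(X_1+\cdots+X_k),\qquad D_0=0,
\]
be the amount by which the tally trails the reported pace.
\item The trial passes at the first $k\ge1$ with $D_k\le U$. If there is no such $k\le n$, the trial \emph{fails}.
\end{enumerate}
The cards can be read in the order in which they are stored, or in a fresh random order.

\begin{theorem}\label{thm:trial}
Condition on the selected batch, which has overstatement $\delta$ and standard deviation $\sigma$. Let $\tau$ be the number of cards read.
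\begin{enumerate}
\item[(i)] For every order of the cards, the trial fails with probability $\delta_+/u$, and
\[
u\,\E\tau=a+(n-1)\delta+\E\max_{0\le k<n}(-D_k).
\]
\item[(ii)] If the order is uniformly random, then
\[
u\,\E\tau=a+\sum_{k=1}^{n-1}\frac{\E (D_k)_+}{k}\ \le\ a+\sigma\sqrt n+n\delta_+ .
\]
\item[(iii)] If also $\delta=0$, and $n\to\infty$ with $u$ fixed and $\sigma$ bounded away from 0, then $u\,\E\tau\sim\sigma\sqrt{\pi n/8}$.
\end{enumerate}
\end{theorem}

The identities in the proof belong to the family of cycle lemmas and fluctuation formulas of Dvoretzky and Motzkin \cite{dm}, Kac \cite{kac}, and Tak\'acs \cite{takacs}.

\begin{proof}
Number the cards cyclically, and let $d_i$ be $a$ minus the assorter value of card $i$. Write $D_k(i)$ for $D_k$ when the count starts at card $i$, and put
\[
Y_k(i)=\Big(\min_{1\le l\le k}D_l(i)\Big)_+,\qquad G_k(i)=\max_{0\le l\le k}\big(-D_l(i)\big).
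\]
For $k\ge1$,
\[
Y_k(i)-G_k(i)=\min_{1\le l\le k}D_l(i)=d_i-G_{k-1}(i+1).
\]
Averaging over the starting card gives
\begin{equation}\label{eq:telescope}
\E Y_k=\delta+\E G_k-\E G_{k-1}.
\end{equation}
Every starting card gives $D_n=n\delta$. If $\delta\ge0$, then $G_n=G_{n-1}$, so $\E Y_n=\delta$. If $\delta<0$, then $Y_n=0$. In both cases
\begin{equation}\label{eq:cycle}
\E Y_n=\delta_+ .
\end{equation}
Since $Y_k\le a\le u$, the trial has not passed after $k\ge1$ cards with probability $\Pr(U<Y_k)=\E Y_k/u$. Taking $k=n$ gives the failure probability. Also $\Pr(\tau>0)=a/u$, so $u\,\E\tau=a+\sum_{k=1}^{n-1}\E Y_k$. Summing \eqref{eq:telescope} proves (i).

For (ii), condition on the first $k$ cards and their cyclic order. Each of them is equally likely to come first, so \eqref{eq:cycle} applied to those cards gives $\E Y_k=\E(D_k)_+/k$. The mean of $D_k$ is $k\delta$ and its variance is $\sigma^2k(n-k)/(n-1)\le\sigma^2k$. Hence
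\begin{equation}\label{eq:dom}
\E(D_k)_+\le k\delta_++\sigma\sqrt k/2 ,
\end{equation}
and $\sum_{k<n}k^{-1/2}\le2\sqrt n$ finishes (ii).

For (iii), let $k/n\to t\in(0,1)$. By the central limit theorem for sampling without replacement from bounded populations \cite{hajek}, $D_k/(\sigma\sqrt n)$ is asymptotically normal with mean 0 and variance $t(1-t)$. Its second moment is bounded, so $\E(D_k)_+\sim\sigma\sqrt{nt(1-t)/(2\pi)}$. Dominated convergence, justified by \eqref{eq:dom}, gives
\[
\sum_{k=1}^{n-1}\frac{\E(D_k)_+}{k}\sim\sigma\sqrt{\frac{n}{2\pi}}\int_0^1\sqrt{\frac{1-t}{t}}\,dt=\sigma\sqrt{\frac{\pi n}{8}} .
\]
\qed
\end{proof}

\subsection{From trials to audits}

Let $\Omega$ be the indicator that a trial fails. By Theorem~\ref{thm:trial},
\[
\E\Omega=\frac1u\sum_g\frac{n_g}{N}(\delta_g)_+ .
\]
If the assertion is false, \eqref{eq:false} gives $\E\Omega\ge v/(2u)$. Then the nonnegative variable
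\[
B=\frac{1-\Omega}{2-v/u}
\]
has mean at most $1/2$. This is SHANGRLA's comparison assorter, with $u\Omega$ in place of the overstatement of a CVR. Independent trials give independent copies of $B$, so any test of a half-average null that is valid for sampling with replacement applies, including tests that continue after a failure \cite{shangrla,alpha}.

The simplest audit runs
\[
T=\left\lceil\frac{\log\alpha}{\log(1-v/(2u))}\right\rceil
\]
trials. It certifies if all of them pass and orders a full hand count otherwise.

Define the \emph{workload} of an audit to be the expected number of cards it examines when the subtotals are right, maximized over the possible locations of the votes. A full hand count examines $N$ cards. Put
\[
S=\sum_g\frac{n_g}{N}\,\sigma_g\sqrt{n_g}.
\]

\begin{corollary}\label{cor:upper}
This audit has risk limit $\alpha$, whatever the order of the cards. If each trial uses a fresh random order, its workload is at most $T(\bar a+S)/u$. If $v\to0$ and $\min_g n_g\to\infty$, with $\alpha$ and $u$ fixed and the $\sigma_g$ bounded away from 0, the workload is
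\[
(1+o(1))\sqrt{\frac\pi2}\;\frac{S\log(1/\alpha)}{v}.
\]
\end{corollary}

\begin{proof}
If the assertion is false, all $T$ trials pass with probability at most $(1-v/(2u))^T\le\alpha$. If the subtotals are right, no trial fails. Average parts (ii) and (iii) of Theorem~\ref{thm:trial} over the batches, and use $T\sim2u\log(1/\alpha)/v$. \qed
\end{proof}

\subsection{Credit for understatements}

The trial above gives no credit for batches that understate the assorter. To give full credit, omit the early exit in step 2 and use
\[
\Omega=1\Big\{\min_{1\le k\le n}D_k>U\Big\}-1\Big\{\max_{1\le k\le n}D_k<-U\Big\},
\]
stopping as soon as both events are ruled out. Applying \eqref{eq:cycle} to $(d_i)$ and to $(-d_i)$ shows that $\E\Omega=\delta/u$ in each batch. Now $\E B>1/2$ \emph{if and only if} the assertion is true, so the reduction is sharp in the sense of \cite{shangrla}. It remains true that $\Omega=0$ whenever the subtotal is right. By the proof of Theorem~\ref{thm:trial}, the leading term of the cost doubles.

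\section{All Together Now}\label{sec:sets}

An election generally involves $J$ assertions, with assorters $A_j\in[0,u_j]$, margins $v_j$, reported batch means $a_{gj}$, and overstatements $\delta_{gj}$. Running separate trials could multiply the work by $J$. A single count can serve them all.

Put $M=\max_j u_j/v_j$, and define the convex function
\[
\phi(d)=\max\Big(0,\frac{d_1}{Mv_1},\ldots,\frac{d_J}{Mv_J}\Big),\qquad d\in\mathbb{R}^J .
\]
Select batch $g$ with probability $n_g/N$ and read it in uniformly random order. A card $b$ contributes the vector $(a_{gj}-A_j(b))_{j=1}^J$, at which $\phi\le1$. After $k$ cards, let $R_k$ be $\phi$ of the mean of their vectors. For $k\ge2$, let $\tilde R_k$ be the average of $\phi$ over the $k$ means obtained by leaving out one card, and set $\tilde R_1=1$. Jensen's inequality gives $R_k\le\tilde R_k$.

The \emph{joint trial} survives card $k$ with probability $R_k/\tilde R_k$, where $0/0=0$. If it does not survive, it stops and returns $\Omega_1=\cdots=\Omega_J=0$. If it survives the last card, the vector $\delta_g=(\delta_{gj})_{j=1}^J$ is known, and the trial returns
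\[
\Omega_j=\frac{(\delta_{gj})_+}{Mv_j\,\phi(\delta_g)}\in[0,1].
\]
This adapts to finite populations the reverse-martingale construction used in Bernoulli factories \cite{nacu,latu}.

\begin{theorem}\label{thm:joint}
Given the selected batch $g$, the joint trial satisfies
\[
\E\Omega_j=\frac{(\delta_{gj})_+}{Mv_j}\quad\text{for every }j,
\qquad
\E\tau\le1+\sqrt{2n_g\log(J+1)}+n_g\phi(\delta_g).
\]
Certifying when $\lceil2M\log(1/\alpha)\rceil$ independent joint trials return only zeros, and counting all cards otherwise, audits all $J$ assertions with risk limit $\alpha$. If no batch has more than $n$ cards, the workload is at most
\[
\lceil2M\log(1/\alpha)\rceil\Big(1+\sqrt{2n\log(J+1)}\Big).
\]
\end{theorem}

\begin{proof}
We claim that, given the unordered set of the first $k$ cards, the trial survives them all with probability $R_k$. For $k=1$ this is the definition. For $k\ge2$, each card in the set is equally likely to come last. By induction, the trial survives the other $k-1$ with probability $\tilde R_k$. The ratio $R_k/\tilde R_k$ depends only on the set, and the claim follows.

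Taking $k=n_g$, the trial survives the whole batch with probability $\phi(\delta_g)$, which gives $\E\Omega_j$. The claim also gives $\E\tau=1+\sum_{k<n_g}\E R_k$.

Each coordinate, divided by $Mv_j$, ranges over an interval of length at most 1. By Hoeffding's bound for sampling without replacement \cite{hoeffding}, its centered mean over $k$ cards has moment generating function at most $\exp(\theta^2/(8k))$. The expected maximum of $J$ such variables and 0 is therefore at most $\sqrt{\log(J+1)/(2k)}$. Since $\phi$ is subadditive,
\[
\E R_k\le\phi(\delta_g)+\sqrt{\log(J+1)/(2k)} .
\]
Summing over $k$ bounds $\E\tau$.

If assertion $j$ is false, averaging over batches and using \eqref{eq:false} gives $\E\Omega_j\ge1/(2M)$. So $\Pr(\Omega_j=0)\le1-1/(2M)$, which proves the risk limit. If the subtotals are right, every trial returns zeros. \qed
\end{proof}

To tolerate errors, test each assertion with $B_j=(1-\Omega_j)/(2-1/M)$. As in \cite{shangrla}, the risk limit needs no adjustment for multiplicity.

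\section{The Root of the Matter}\label{sec:lower}

This section shows that the square root, and the constant in front of it, cannot be improved. An audit may use the manifest, the subtotals, and any randomization. It may choose each card in light of all the cards it has seen, return to batches it has opened, and stop by any rule that limits the risk.

\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,1/2)$. Consider a sequence of two-candidate contests in which every card has a valid vote, every batch has between $n$ and $n/\varepsilon$ cards, and every reported share $a_g$ is in $[\varepsilon,1-\varepsilon]$. Suppose that
\begin{equation}\label{eq:regime}
n\to\infty,\qquad v\sqrt n\to0,\qquad Nv/\sqrt n\to\infty .
\end{equation}
Then the smallest workload of any RLA with risk limit $\alpha$ is
\[
(1+o(1))\,\frac{\log(1/\alpha)}{v}\,\sqrt{\frac\pi2}\;\sum_g\frac{n_g}{N}\sqrt{n_g\,a_g(1-a_g)} ,
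\]
and BERTRAND attains it.
\end{theorem}

The three conditions in \eqref{eq:regime} say precisely that $\sqrt n/v$ is of smaller order than the costs of counting whole batches, of polling, and of a full hand count.

The proof constructs errors that are as hard as possible to find. A small fraction of the batches are wrong, each by about $\sqrt n$ votes. With the right distribution for the size of the errors, no way of reading a batch gathers evidence faster per card than BERTRAND does.

\subsection{The evidence in one card}

Consider one batch of $n$ cards, of which $m=an$ are reported for Alice, with $a\in[\varepsilon,1-\varepsilon]$ and $\sigma^2=a(1-a)$. Let $X_1,\ldots,X_n\in\{0,1\}$ be the votes, $(\F_k)$ their filtration, and $D_k=\sum_{i\le k}(a-X_i)$. Define three exchangeable distributions.
\begin{itemize}
\item Under $Q$, the votes are independent Bernoulli$(a)$.
\item $P_0$ is $Q$ conditioned on $D_n=0$: the subtotal is right.
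\item $P_1$ has density proportional to $(D_n)_+$ with respect to $Q$: the subtotal is too high by $D_n$ votes.
\end{itemize}
Let $L_k$ be the ratio of the $P_1$-probability of $X_1,\ldots,X_k$ to its $P_0$-probability, where the latter is positive. Subscripts on $\E$ indicate the distribution.

\begin{lemma}\label{lem:info}
For every $\gamma>0$ there are $n_0$ and $\rho_0>0$, depending only on $\varepsilon$ and $\gamma$, such that the following holds. If $n\ge n_0$ and $0\le\rho\le\rho_0$, then every stopping time $0\le\tau\le n$ satisfies
\[
\E_0\big[-\log(1-\rho+\rho L_\tau)\big]\ \le\ (2+\gamma)\,\frac{\rho}{n}\,\E_0\tau .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an exact identity.} Put $V=n\sigma^2$ and
\[
w_k=Q(D_n=0\mid\F_k),\qquad h_k=Q(D_n>0\mid\F_k)+(1-a)w_k .
\]
Given $\F_k$, let $r=m-\sum_{i\le k}X_i$, and let $\xi$ be Binomial$(n-k,a)$. Then
\[
D_k=r-\E\xi,\qquad w_k=\Pr(\xi=r),\qquad h_k=\Pr(\xi<r)+(1-a)\Pr(\xi=r).
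\]
Let $\xi'$ be Binomial$(n-k-1,a)$. The value of $h_{k+1}$ when $X_{k+1}=0$ exceeds its value when $X_{k+1}=1$ by
\[
a\Pr(\xi'=r-1)+(1-a)\Pr(\xi'=r)=w_k .
\]
Since $(h_k)$ and $(D_k)$ are $Q$-martingales, it follows that
\begin{equation}\label{eq:ito}
h_{k+1}-h_k=w_k(D_{k+1}-D_k).
\end{equation}
Hence $D_kh_k-\sigma^2\sum_{i<k}w_i$ is a $Q$-martingale. We use this in two ways.

First, $D_nh_n=(D_n)_+$ and $(w_k)$ is a $Q$-martingale, so
\[
\E_Q[(D_n)_+\mid\F_k]=D_kh_k+\sigma^2(n-k)w_k .
\]
In particular $\E_Q(D_n)_+=Vw_0$. On $\F_k$, the $Q$-densities of $P_0$ and $P_1$ are therefore
\begin{equation}\label{eq:dens}
\frac{w_k}{w_0}\qquad\text{and}\qquad\frac{D_kh_k+\sigma^2(n-k)w_k}{Vw_0}.
\end{equation}
Where $w_k>0$, this gives
\begin{equation}\label{eq:L}
L_k=1-\frac kn+x_kh_k,\qquad\text{with }x_k=\frac{D_k}{Vw_k}.
\end{equation}
Second, put $Z_k=D_k(2h_k-1)$. Optional stopping and \eqref{eq:dens} give
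\begin{equation}\label{eq:budget}
\E_QZ_\tau=2\sigma^2\,\E_Q\sum_{i<\tau}w_i=2\sigma^2w_0\,\E_0\tau .
\end{equation}

\emph{Step 2: three facts about the binomial distribution.} Fix $0<\eta\le\varepsilon/2$, and call a history \emph{central} if $\eta\le h_k\le1-\eta$. A binomial median lies between the floor and the ceiling of the mean \cite{kaas}. So for an integer $l$, we have $\Pr(\xi\le l)\ge1/2$ if $l\ge\E\xi$, and $\Pr(\xi\ge l)\ge1/2$ if $l\le\E\xi$.

(a) \emph{$Z_k\ge-2w_k$, and $|2h_0-1|\le2w_0$.} Indeed, $h_k\ge1/2-w_k$ if $D_k\ge0$, and $h_k\ge1/2$ if $D_k\ge1$. Likewise $h_k\le1/2+w_k$ if $D_k\le0$, and $h_k\le1/2$ if $D_k\le-1$.

(b) \emph{If $h_k>1-\eta$ then $D_k>0$, and if $h_k<\eta$ then $D_k<0$.} For if $D_k\le0$, then $1-h_k\ge a\Pr(\xi\ge r)\ge\varepsilon/2$. If $D_k\ge0$, then $h_k\ge(1-a)\Pr(\xi\le r)\ge\varepsilon/2$.

(c) \emph{If $V\ge1$, a central history has $w_k\ge\eta^{3/2}/(8\sqrt V)$.} Both $\{\xi\le r\}$ and $\{\xi\ge r\}$ have probability at least $\eta$. By unimodality, on one of them the probability function of $\xi$ is at most $w_k$. By Chebyshev's inequality, at least $\eta/2$ of the probability of that event lies within $\sqrt{2V/\eta}$ of the mean. That range contains at most $4\sqrt{V/\eta}$ integers.

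\emph{Step 3: central histories contribute almost nothing negative to \eqref{eq:budget}.} Let $C$ be the event that the history at time $\tau$ is central. Fix an integer $K\ge1$. In this step, $o(\cdot)$ refers to $n\to\infty$ and is uniform in $a$, in $\tau$, and over histories of length at most $K$.

For $k\le K$, the ratio $w_k/w_0$ compares the chance of $k$ given votes under sampling without and with replacement, so it is $1+o(1)$. Also $w_0=o(1)$. By \eqref{eq:ito},
\[
h_k-h_0=w_0(D_k+o(1)).
\]
With (a), this shows that $h_k=1/2+o(1)$. So $\{\tau\le K\}\subset C$ for large $n$. On $\{\tau\le K\}$,
\[
Z_\tau=2D_\tau(h_\tau-h_0)+(2h_0-1)D_\tau\ \ge\ -o(w_0)1\{\tau\ge1\}+(2h_0-1)D_\tau .
\]
Here $Q(\tau\ge1)=P_0(\tau\ge1)\le\E_0\tau$. Let $\tau'=\min(\tau,K)$. Then $\E_QD_{\tau'}=0$ and $\E_QD_{\tau'}^2\le\E_Q\tau'/4$. Moreover $Q(\tau>K)\le\E_Q\tau'/K$, and $\E_Q\tau'\le2\E_0\tau$ for large $n$. By the Cauchy--Schwarz inequality,
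\[
\big|\E_Q[D_\tau;\ \tau\le K]\big|=\big|\E_Q[D_{\tau'};\ \tau>K]\big|\le\frac{\E_0\tau}{\sqrt K}.
\]
On $\{\tau>K\}$, fact (a) gives
\[
\E_Q[Z_\tau;\ C,\ \tau>K]\ \ge\ -2w_0P_0(\tau>K)\ \ge\ -2w_0\,\E_0\tau/K .
\]
Altogether, $\E_Q[Z_\tau;\ C]\ge-5w_0\,\E_0\tau/\sqrt K$ for large $n$. Subtracting this from \eqref{eq:budget} yields
\begin{equation}\label{eq:beta}
\beta:=\frac{\E_Q[Z_\tau;\ C^c]}{Vw_0}\ \le\ \Big(2+\frac{5}{\sigma^2\sqrt K}\Big)\frac{\E_0\tau}{n}.
\end{equation}
Where $w_\tau=0$, we have $h_\tau\in\{0,1\}$, so the history is not central, and $D_\tau h_\tau\le Z_\tau$ by (b). Splitting $C^c$ according to whether $w_\tau=0$ and using \eqref{eq:dens}, we obtain
\begin{equation}\label{eq:split}
\beta\ \ge\ P_1(w_\tau=0)+\E_0\big[x_\tau(2h_\tau-1);\ C^c\big].
\end{equation}
Both terms on the right are nonnegative, by (b).

\emph{Step 4: the logarithm.} Take $\rho\le1/2$ and let $\psi(z)=z-\log(1+z)$. Then $\psi(z)\le z^2$ for $z\ge-1/2$, and $\psi(z)\le z$ for $z\ge0$. Since $\E_0(1-L_\tau)=P_1(w_\tau=0)$,
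\[
\E_0\big[-\log(1-\rho+\rho L_\tau)\big]=\rho P_1(w_\tau=0)+\E_0\,\psi\big(\rho(L_\tau-1)\big).
\]
We bound $\psi=\psi(\rho(L_\tau-1))$ using \eqref{eq:L}, dropping the subscript $\tau$.
\begin{itemize}
\item Suppose $h>1-\eta$, so $x>0$. If $L\ge1$, then $\psi\le\rho x\le\rho x(2h-1)/(1-2\eta)$. If $L<1$, then $1-L\le\tau/n$, so $\psi\le\rho^2\tau/n$.
\item Suppose $h<\eta$, so $x<0$ and $0\le L\le1$. Since $h\le1-2h$,
\[
\psi\le\rho^2(1-L)=\rho^2\big(\tau/n+|x|h\big)\le\rho^2\tau/n+\rho x(2h-1).
\]
\item Suppose the history is central. By (c),
\[
\psi\le2\rho^2\big(\tau/n+x^2\big)\le2\rho^2\tau/n+128\rho^2D^2/(\eta^3V).
\]
\end{itemize}
Under $P_0$, the increment $D_{k+1}-D_k$ has absolute value at most 1 and conditional mean $-D_k/(n-k)$. So $D_k^2-k$ is a supermartingale, and $\E_0D_\tau^2\le\E_0\tau$. Combining the three cases with \eqref{eq:split} gives
\[
\E_0\big[-\log(1-\rho+\rho L_\tau)\big]\le\frac{\rho\beta}{1-2\eta}+\rho^2\Big(2+\frac{128}{\eta^3\sigma^2}\Big)\frac{\E_0\tau}{n}.
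\]
Apply \eqref{eq:beta}, noting that $\sigma^2\ge\varepsilon(1-\varepsilon)$. Choose $\eta$ small, then $K$ large, then $n_0$ large and $\rho_0$ small. \qed
\end{proof}

\subsection{The evidence an audit needs}

The next lemma is the usual change-of-measure argument of sequential analysis \cite{wald}. Let $\nu_0$ and $\nu$ be distributions on the votes under which batches are independent and the cards within each batch are exchangeable. By exchangeability, we may suppose that each new card the audit requests from a batch is the next card of that batch.

Let $\tau_g$ be the number of cards read from batch $g$ before the audit certifies or orders a hand count. Let $\Lambda_g$ be the likelihood ratio of those cards, $\nu$ to $\nu_0$. Conditional on the audit's random seed and on the contents of all the other batches, $\tau_g$ is a stopping time for batch $g$. So bounds for one batch, such as Lemma~\ref{lem:info}, apply to it.

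\begin{lemma}\label{lem:wald}
Consider a sequence of elections in which the subtotals are right under $\nu_0$, while under $\nu$ some reported outcome is wrong with probability $1-o(1)$. If an RLA with risk limit $\alpha$ has workload $W=o(N)$, then $\sum_g\E_0\tau_g\le W$ and
\[
\sum_g\E_0[-\log\Lambda_g]\ \ge\ (1-o(1))\log(1/\alpha),
\]
where $\E_0$ is expectation under $\nu_0$.
\end{lemma}

\begin{proof}
The first inequality follows from the definition of workload. The likelihood ratio of everything the audit sees is $\prod_g\Lambda_g$, so the sum is the Kullback--Leibler divergence between the two laws of its transcript. The audit certifies with probability $p\ge1-W/N\to1$ under $\nu_0$, and with probability $p'\le\alpha+o(1)$ under $\nu$. By the data-processing inequality, the divergence is at least $p\log(1/p')+p\log p+(1-p)\log(1-p)$. \qed
\end{proof}

\textbf{Proof of Theorem~\ref{thm:lower}.}
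Corollary~\ref{cor:upper} gives the upper bound, with $\sigma_g^2=a_g(1-a_g)$. Note that $S$ is of order $\sqrt n$. For the lower bound we may assume that $W=O(\sqrt n/v)$, which is $o(N)$ by \eqref{eq:regime}.

Fix $\gamma>0$ and put
\[
\kappa=\frac{(1+\gamma)v}{\sqrt{2\pi}\,S},\qquad\rho_g=\kappa n_g=O(v\sqrt n)\to0 .
\]
Under $\nu_0$, let each batch follow its distribution $P_0$. Under $\nu$, let batch $g$ follow $P_1$ with probability $\rho_g$ and $P_0$ otherwise, independently across batches.

Under $P_1$, the number of votes by which batch $g$ is overstated has mean
\[
\frac{\E_Q(D_{n_g})_+^2}{\E_Q(D_{n_g})_+}\sim\sigma_g\sqrt{\frac{\pi n_g}{2}}
\]
and second moment $\E_Q(D_{n_g})_+^3/\E_Q(D_{n_g})_+=O(n)$. Both estimates are uniform in $g$, by the central limit theorem and boundedness of the standardized fourth moments. The total overstatement under $\nu$ therefore has mean
\[
(1+o(1))\,\kappa\sqrt{\pi/2}\,NS=(1+\gamma+o(1))\,vN/2 .
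\]
Its variance is $O(n\sum_g\rho_g)=O(vN\sqrt n)$, which is $o((vN)^2)$ by \eqref{eq:regime}. By Chebyshev's inequality and \eqref{eq:false}, the reported outcome is wrong under $\nu$ with probability $1-o(1)$.

Lemmas~\ref{lem:wald} and~\ref{lem:info} now give
\[
(1-o(1))\log(1/\alpha)\ \le\ \sum_g(2+\gamma)\frac{\rho_g}{n_g}\,\E_0\tau_g\ \le\ (2+\gamma)\kappa W .
\]
Substituting the value of $\kappa$ and letting $\gamma\downarrow0$ proves the theorem. \qed

\subsection{Many contests}

Adding contests with the same margin does not increase the workload of a ballot-level comparison audit. With subtotals it does, and Theorem~\ref{thm:joint} gives the right order.

\begin{theorem}\label{thm:many}
Fix $\alpha\in(0,1)$ and $J\ge2$. Suppose every card has a valid vote in each of $J$ two-candidate contests, each with reported margin $v$. Suppose every batch has $n$ cards, subtotals are reported contest by contest, and all reported batch shares are in $[1/3,2/3]$. Under \eqref{eq:regime}, every RLA of the $J$ contests with risk limit $\alpha$ eventually has workload at least
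\[
\frac{\sqrt{n\log J}\,\log(1/\alpha)}{63\,v}.
\]
\end{theorem}

\begin{proof}
Again we may assume $W=o(N)$. Put
\[
\Delta=\big\lfloor\sqrt{(n\log J)/3}\big\rfloor,\qquad\rho=vn/\Delta\to0,\qquad H=\lfloor n/6\rfloor .
\]
In each batch, let $P_0$ place the reported votes of the $J$ contests in independent, uniformly random orders. Let $P_j$ do the same, but with $\Delta$ fewer votes for the reported winner of contest $j$. Under $\nu_0$ every batch follows $P_0$. Under $\nu_j$ each batch independently follows $P_j$ with probability $\rho$, and $P_0$ otherwise.

Under $\nu_j$ the number of altered batches is binomial with mean $Nv/\Delta\to\infty$. The overstatement in contest $j$ is thus $(1+o(1))vN$ in probability, and Lemma~\ref{lem:wald} applies to every $\nu_j$.

Consider one batch and a stopping time $\tau$, and put $\tau'=\min(\tau,H)$. Let $L^j_k$ be the likelihood ratio of $P_j$ to $P_0$. For $k<H$, the conditional $P_0$-probability that the next vote in contest $j$ is for its reported winner is in $[1/5,4/5]$. Under $P_j$ it is smaller by $\Delta/(n-k)\le6\Delta/(5n)$. So up to time $H$, $L^j$ is a $P_0$-martingale and $(L^j_k)^2e^{-\lambda k}$ is a supermartingale, where $\lambda=9\Delta^2/n^2$. Note that $e^{\lambda H}\le\sqrt J$.

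Write $L=L^j_{\tau'}$ and $\Gamma=e^{\lambda\tau'}\le\sqrt J$. Then
\[
\E_0\frac{(L-\Gamma)^2}{\Gamma}=\E_0\frac{L^2}{\Gamma}-2+\E_0\Gamma\le\E_0(\Gamma-1)\le\sqrt J\,\frac{\E_0\tau}{H},
\]
where the last step uses convexity of the exponential. Since $(L-1)^2\le2(L-\Gamma)^2+2(\Gamma-1)^2$, it follows that
\[
\E_0(L^j_{\tau'}-1)^2\le4J\,\E_0\tau/H .
\]
The contests are independent under $P_0$, so $L^iL^j$ is a martingale up to time $H$ for $i\ne j$. The variables $L^j_{\tau'}-1$ are therefore orthogonal, and the average $\bar L=J^{-1}\sum_jL^j_{\tau'}$ satisfies
\[
\E_0(\bar L-1)^2\le4\,\E_0\tau/H .
\]
Now $L^j_\tau\ge L^j_{\tau'}1\{\tau\le H\}$, and $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$. Using also $P_0(\tau>H)\le\E_0\tau/H$, we get
\[
\frac1J\sum_j\E_0\big[-\log(1-\rho+\rho L^j_\tau)\big]\le\rho\,\E_0[\bar L;\ \tau>H]+\rho^2(4J+1)\frac{\E_0\tau}{H}.
\]
Because $\bar L\le2+(\bar L-1)^2$, the first term on the right is at most $6\rho\,\E_0\tau/H$. The whole right side is thus at most $(36+o(1))\,v\,\E_0\tau/\Delta$.

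Sum over batches and apply Lemma~\ref{lem:wald} to each $j$. This gives $W\ge(1-o(1))\Delta\log(1/\alpha)/(36v)$, and $36\sqrt3<63$. \qed
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Counting the savings}

For a tied batch of $n$ valid votes in random order, Theorem~\ref{thm:trial}(i) and the reflection principle give
\[
\E\tau=\frac14\left(\frac{2^n}{\binom{n}{n/2}}+1\right).
\]
For $n=400$ this is 6.52. Half the trials examine nothing, and the rest examine about 13 cards on average.

Table~\ref{tab:work} compares workloads in a large election whose batches are all close to tied. The entries are evaluations of formulas, with the cost of a trial taken to be that for a tied batch. BERTRAND opens about as many batches as an audit that counts them in full, but reads about one thirtieth of the cards.

\begin{table}[ht]
\centering
\caption{Approximate number of cards examined for $\alpha=0.05$ and batches of 400 cards, when the reported results are right. Repeated selections are counted again.}\label{tab:work}
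\begin{tabular}{l@{\quad}l@{\quad}r@{\quad}r@{\quad}r@{\quad}r}
\hline
Audit & Formula & $v=5\%$ & $2\%$ & $1\%$ & $0.5\%$\\
\hline
Whole batches & $400\log(1/\alpha)/\log(1+v)$ & 24,000 & 61,000 & 120,000 & 240,000\\
Ballot polling & $2\log(1/\alpha)/v^2$ & 2,400 & 15,000 & 60,000 & 240,000\\
BERTRAND & $6.52\,T$ & 780 & 1,950 & 3,900 & 7,800\\
Ballot-level CVRs & $T$ & 119 & 299 & 598 & 1,197\\
\hline
\end{tabular}
\end{table}

\subsection{Cut, don't shuffle}

For one assertion, the risk limit requires only that the starting card be random. Auditors locate one card, as they would in a ballot-level comparison audit, and then turn over the cards that follow it. The stored order must not depend on the random selection, but otherwise an adversary may choose it. A bad order can make the count longer, by the amount given in Theorem~\ref{thm:trial}(i). It cannot change the chance that the trial fails.

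\subsection{Small errors stay small}

Real subtotals are sometimes off by a vote or two. An overstatement of one vote in a batch of $n$ cards makes a trial in that batch fail with probability $1/n$. That is the chance that a ballot-level comparison would draw the misread card. By Theorem~\ref{thm:trial}(ii), the error adds at most one card to the bound on the expected length of the trial.

\subsection{What is not proved}

The sharp constant is established for one two-candidate contest without invalid votes, when the subtotals are right, in the regime \eqref{eq:regime}. For several contests the upper and lower bounds differ by a constant factor. When $v\sqrt n$ is not small, polling is competitive, and the best combination of the two methods is not determined here. Workload counts cards, not the effort of retrieving and unsealing batches. The method has not been tried in a pilot audit.

\section{Conclusions}\label{sec:conclusions}

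An audit does not have to count a whole batch to check its subtotal. Counting from a random card until the tally catches up produces a variable that can replace the overstatement of a CVR in SHANGRLA. For one assertion the count costs $O(\sqrt n)$ cards on average, and a randomized version handles $J$ assertions with $O(\sqrt{n\log(J+1)})$ cards.

For a close two-candidate contest with large batches of size $n$ and within-batch standard deviation $\sigma$, the resulting workload is asymptotically $\sqrt{\pi/2}\,\sigma\sqrt n\log(1/\alpha)/v$. Whenever $\sqrt n/v$ is of smaller order than the costs of polling, counting whole batches, and a full hand count, no risk-limiting audit that relies on the subtotals can improve on that workload to first order.

\begin{thebibliography}{99}

\bibitem{arnon} Arnon, G., Ben-David, S., Yogev, E.: Hamming weight proofs of proximity with one-sided error. Cryptology ePrint Archive, Paper 2024/832 (2024)

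\bibitem{bertrand} Bertrand, J.: Solution d'un probl\`eme. C. R. Acad. Sci. Paris 105, 369 (1887)

\bibitem{dm} Dvoretzky, A., Motzkin, T.: A problem of arrangements. Duke Math. J. 14, 305--313 (1947)

\bibitem{gur} Gur, T., Rothblum, R.D.: Non-interactive proofs of proximity. Comput. Complexity 27, 99--207 (2018); ECCC TR13-078

\bibitem{hajek} H\'ajek, J.: Limiting distributions in simple random sampling from a finite population. Publ. Math. Inst. Hungar. Acad. Sci. 5, 361--374 (1960)

\bibitem{hoeffding} Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13--30 (1963)

\bibitem{kaas} Kaas, R., Buhrman, J.M.: Mean, median and mode in binomial distributions. Statist. Neerlandica 34, 13--18 (1980)

\bibitem{kac} Kac, M.: Toeplitz matrices, translation kernels and a related problem in probability theory. Duke Math. J. 21, 501--509 (1954)

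\bibitem{karov} Karov, B., Naor, M.: New algorithms and applications for risk-limiting audits. arXiv:2305.04050 (2023)

\bibitem{latu} \L atuszy\'nski, K., Kosmidis, I., Papaspiliopoulos, O., Roberts, G.O.: Simulating events of unknown probabilities via reverse time martingales. Random Structures Algorithms 38, 441--452 (2011)

\bibitem{bravo} Lindeman, M., Stark, P.B., Yates, V.S.: BRAVO: Ballot-polling risk-limiting audits to verify outcomes. In: EVT/WOTE (2012)

\bibitem{nacu} Nacu, \c{S}., Peres, Y.: Fast simulation of new coins from old. Ann. Appl. Probab. 15, 93--115 (2005)

\bibitem{stark08} Stark, P.B.: Conservative statistical post-election audits. Ann. Appl. Stat. 2, 550--581 (2008)

\bibitem{stark09} Stark, P.B.: Risk-limiting postelection audits: Conservative $P$-values from common probability inequalities. IEEE Trans. Inf. Forensics Secur. 4, 1005--1014 (2009)

\bibitem{stark10} Stark, P.B.: Super-simple simultaneous single-ballot risk-limiting audits. In: EVT/WOTE (2010)

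\bibitem{shangrla} Stark, P.B.: Sets of half-average nulls generate risk-limiting audits: SHANGRLA. In: Financial Cryptography and Data Security, LNCS 12063, 319--336 (2020)

\bibitem{alpha} Stark, P.B.: ALPHA: Audit that learns from previously hand-audited ballots. Ann. Appl. Stat. 17, 641--679 (2023)

\bibitem{oneaudit} Stark, P.B.: Overstatement-net-equivalent risk-limiting audit: ONEAudit. arXiv:2303.03335 (2023)

\bibitem{takacs} Tak\'acs, L.: Combinatorial Methods in the Theory of Stochastic Processes. Wiley (1967)

\bibitem{wald} Wald, A.: Sequential Analysis. Wiley (1947)

\end{thebibliography}

\end{document}
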